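# Harmonic-Mean Reweighting and the Grokking Time of Overparameterized Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks trained with weight decay from a large initialization can fit their data long before they generalize. Overparameterized matrix factorization is a standard model of this effect, known as grokking, but existing analyses do not determine when a low-rank target is recovered. We answer this question for matrix sensing with nearly isotropic initialization. The starting point is that gradient flow with weight decay is a continuous-time form of iteratively reweighted least squares with harmonic-mean weights. Under a restricted isometry condition, satisfied by $rd\operatorname{polylog}(d)$ Gaussian measurements of a rank-$r$ matrix of size $d\times d$, we determine the trajectory up to a vanishing relative error. It is asymptotically the singular value soft-thresholding of the target, at an explicit threshold that decays exponentially in time. We also prove that the error subsequently decays at nearly the rate of weight decay, down to the level of the regularization bias.

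## 1 Introduction

In several learning tasks, test performance improves only long after the training error has become negligible (Power et al., 2022). A large initialization combined with a small weight decay produces this behavior in many models (Liu et al., 2023). The usual explanation is that the network first interpolates like a kernel method, after which weight decay slowly moves it to an interpolant of small norm.

Low-rank recovery is a natural test of this explanation, since the kernel interpolant fails there while the minimum-norm network succeeds. Let $X_\star\in\mathbb R^{d\times d}$ have rank $r$, and let $y=\mathcal A(X_\star)\in\mathbb R^m$ for a linear map $\mathcal A$. We study gradient flow on

$$\mathcal L(U,V)=\tfrac12\|\mathcal A(UV^\top)-y\|^2+\tfrac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big),\qquad U,V\in\mathbb R^{d\times w},\tag{1}$$

with width $w\ge2d$ and initialization scale $\alpha$. The test error is $\|X_t-X_\star\|_F$, where $X_t=U_tV_t^\top$.

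Lyu et al. (2024) proved that, for fixed data and $\alpha\to\infty$, homogeneous models pass from the kernel interpolant to a KKT point of the minimum-norm problem at time about $\lambda^{-1}\log\alpha$. A KKT point need not generalize, and in their low-rank example recovery is obtained only as $t\to\infty$. Quantitative bounds on the delay are available for ridge regression (Xu et al., 2026), where no features are learned. This leaves a basic question open: *when does gradient flow on (1) recover $X_\star$, and can this time be determined at a nearly optimal sample size?*

The obstacle is noncommutativity. For commuting measurements the flow is a mirror flow (Woodworth et al., 2020), but this description fails for generic measurements. We replace it by an idea from nuclear norm minimization. Kümmerle, Masak and Stöger (2026) analyze iteratively reweighted least squares (IRLS) with harmonic-mean weights by viewing the weight operator as the inverse of a Sylvester operator. They show that its two-sided structure gives a tight quadratic model and a dimension-free local rate. The same operator governs (1), which leads to the following results.

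- **Weight Decay Runs Harmonic-Mean IRLS.** The flow moves toward the harmonic-mean IRLS iterate, with smoothing parameter $\alpha^2e^{-2\lambda t}$ (Proposition 1). In suitable coordinates, noncommutativity enters through a positive semidefinite damping operator (Proposition 2).

- **The Grokking Curve.** Theorem 1 determines $X_t$ up to a small fraction of the current test error. Put $\rho=d^2/m$ and $X_\star=\sum_i\sigma_iu_iv_i^\top$. For Gaussian measurements with $rd\log^8d\lesssim m\ll d^2/\log^2d$, large $\alpha$ and small $\lambda$, Corollary 1 gives, uniformly in time,
$$X_t=\sum_{i}(\sigma_i-\theta_t)_+\,u_iv_i^\top+o(\|X_\star\|_F),\qquad \theta_t=\alpha^2e^{-2\lambda t}\rho\log\rho .\tag{2}$$
No assumption on the condition number is needed.

- **A Fast Final Rate.** Theorem 2 shows that the error then decays like $e^{-(2-o(1))\lambda t}$ until it is of order $\lambda r$.

| Reference | Model | Guarantee on generalization |
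|---|---|---|
| Lyu et al. (2024) | homogeneous networks | KKT point in finite time; low-rank recovery as $t\to\infty$ |
| Boursier et al. (2025) | smooth losses | limiting flow as $\lambda\to0$; no recovery time |
| Xu et al. (2026) | ridge regression | bounds on the delay |
| **This paper** | matrix sensing | **learning curve and recovery time for $m\ge rd\operatorname{polylog}(d)$** |

**Outline.** Section 2 reviews earlier work. Section 3 derives the IRLS structure, and Section 4 states the main results. They are proved in Appendix A. Appendix B contains standard auxiliary arguments.

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and vectors carry the Euclidean norm. Odd functions act on a matrix through its singular values. The symmetric dilation of $A$ is $\widehat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. The letters $c,C$ denote positive absolute constants, and $f\lesssim g$ means $f\le Cg$.

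## 2 Related Work

**Grokking.** Boursier et al. (2025) show that, as $\lambda\to0$, the slow phase of training is a Riemannian gradient flow of the parameter norm on the interpolation manifold. Kim (2026) computes relaxation rates after interpolation, and Notsawo et al. (2025) consider other regularizers, including an explicit nuclear norm penalty. A recent study of label noise (arXiv:2612.13581) proves global convergence of a related sharpness flow in matrix sensing by excluding incorrect limit points. Our concern is the time and shape of the transition in high dimension.

**Overparameterized Matrix Sensing.** Following Gunasekar et al. (2017), recovery without weight decay was proved for *small* initialization by Li et al. (2018) and Stöger and Soltanolkotabi (2021), with sample sizes quadratic in $r$. There the iterates stay close to low-rank matrices. In our regime they first reach a high-rank interpolant. For diagonal networks, Matt and Stöger (2025) show that the distance to the $\ell_1$-minimizer scales as a power of the initialization scale, with an exponent given by a null space constant. The exponent in Theorem 2 has a similar form.

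**IRLS and Factorized Dynamics.** Harmonic-mean weights were introduced by Kümmerle and Sigl (2018). From Kümmerle et al. (2026) we take the Sylvester viewpoint, the use of Cauchy matrices to bound the weight operator, and the block estimate behind their local rate. For vectors, a link between IRLS and continuous dynamics is due to Straszak and Vishnoi (2016). Closed equations for $UV^\top$ are known for balanced (Arora et al., 2018) and orthogonal (Varre et al., 2023) initialization, and Proposition 1 restates such an equation. Proposition 2 and its consequences are, to our knowledge, new.

## 3 Gradient Flow with Weight Decay and Its IRLS Structure

### 3.1 Harmonic-Mean Weights and Basic Properties

**Definition 1 (Harmonic-Mean Weight Operator).** For $X\in\mathbb R^{d\times d}$ and $\varepsilon>0$, let
$$\mathcal T_{X,\varepsilon}(M)=\tfrac12\big[(XX^\top+\varepsilon^2I)^{1/2}M+M(X^\top X+\varepsilon^2I)^{1/2}\big].$$
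The weight operator is $\mathcal T_{X,\varepsilon}^{-1}$. The IRLS iterate for data $b$ is the minimizer of $\langle Z,\mathcal T_{X,\varepsilon}^{-1}Z\rangle$ subject to $\mathcal A(Z)=b$.

This is the operator of Kümmerle et al. (2026), with $\max(\sigma,\varepsilon)$ replaced by $\sqrt{\sigma^2+\varepsilon^2}$.

A dot denotes differentiation in the slow time $\tau=2\lambda t$. We set
$$F=\begin{pmatrix}U\\V\end{pmatrix},\quad \varepsilon=\alpha^2e^{-\tau},\quad \gamma=\rho\varepsilon,\quad p=\frac{y-\mathcal A(X)}\lambda,\quad M=\mathcal A^*p .$$

**Proposition 1 (IRLS Form of the Flow).** *Suppose $\|F_0F_0^\top-\alpha^2I\|\le\xi\alpha^2$. There is a smooth path $S$ of $d\times d$ matrices with $\|S(\tau)\|\le\int_0^\tau\|M\|$ and*
$$(1-\xi)\,\varepsilon e^{\widehat S}\preceq FF^\top\preceq(1+\xi)\,\varepsilon e^{\widehat S},\qquad \tfrac{d}{d\tau}e^{\widehat S}=\tfrac12\big(\widehat Me^{\widehat S}+e^{\widehat S}\widehat M\big).\tag{3}$$
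*With $X^\circ=\varepsilon\sinh S$ and $\mathcal T=\mathcal T_{X^\circ,\varepsilon}$,*
$$\dot X^\circ=\mathcal TM-X^\circ,\tag{4}$$
*and $\mathcal TM$ is the IRLS iterate at $X^\circ$ for the data $\mathcal A(\mathcal TM)$. If $\xi=0$, then $X^\circ=X$.*

The proof is in Appendix B.1. Lemma 4 will show that the data $\mathcal A(\mathcal TM)$ are close to $y$.

Convergence theorems for IRLS do not apply directly to (4). They adapt $\varepsilon$ to the current iterate, whereas weight decay reduces $\varepsilon$ whether or not the iterate has made progress.

### 3.2 Noncommutativity as a Damping Term

Define
$$\varphi(s)=\Big(1-\frac1\rho\Big)s+\frac{\sinh s}{\rho},\qquad Y=\frac{X_\star}{\gamma},\qquad \Gamma=\varphi(S)-Y .$$
We will show that the *defect* $\Gamma$ stays small.

Here and in Appendices A.1–A.5, matrices are identified with their dilations. This doubles ranks and changes norms by at most a factor of two. The *multiplier* with symbol $b$ multiplies the $(i,j)$ entry of a symmetric matrix, written in an eigenbasis of $S$, by $b(s_i,s_j)$, where the $s_i$ are the eigenvalues. Let $\mathcal K$ and $\mathcal C$ have the symbols
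$$\frac{s_i-s_j}2\coth\frac{s_i-s_j}2\qquad\text{and}\qquad\frac2{\varphi'(s_i)+\varphi'(s_j)},$$
respectively. Thus $\mathcal C$ is again a harmonic-mean weight operator. Put $\mathcal B=(1-1/\rho)(\mathcal K-I)\,\mathcal C$.

**Proposition 2 (Defect Equation).** *The operator $\mathcal B$ is positive semidefinite, and $\mathcal B\Gamma=-\mathcal BY$. With $E=\mathcal C^{-1}M-Y$,*
$$\dot\Gamma=-\mathcal B\Gamma+(I+\mathcal B)E.\tag{5}$$

For commuting measurements and target, the terms involving $\mathcal B$ vanish. In general, $\mathcal B$ damps the defect. This is why the errors below accumulate only polynomially in $\tau$.

## 4 The Grokking Curve and Convergence Rates

### 4.1 Preliminaries

Let $\Pi$ be the orthogonal projection onto the range of $\mathcal A^*$.

**Definition 2 (Regular Measurements).** The map $\mathcal A$ is *$(r,\delta)$-regular* if the eigenvalues of $\mathcal A\mathcal A^*$ lie in $[\rho/2,2\rho]$ and
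$$\big|\rho\|\Pi Z\|_F^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2\qquad\text{whenever }\operatorname{rank}Z\le2r .$$

A map with independent $\mathcal N(0,1/m)$ entries is regular with probability at least $1-Ce^{-c\delta^2m}$ if $C\delta^{-2}rd\le m\le d^2/100$ (Appendix B.2).

**Assumption 1.** Let $\delta,\beta\in(0,1)$ and $\ell=\log(\rho/(\delta\beta))$. The map $\mathcal A$ is $(r,\delta)$-regular and, for a sufficiently large absolute constant $C_0$,
$$\rho\ge32,\quad \delta\ell^4\le\frac1{C_0},\quad \rho\alpha^2\ge\frac{4\|X_\star\|_F}\delta,\quad 0<\lambda\le\delta\beta^4\|X_\star\|_F,\quad \|F_0F_0^\top-\alpha^2I\|\le\frac\lambda d .$$

The last condition holds for $U_0=\alpha[I\ \ 0]$ and $V_0=\alpha[0\ \ I]$. It also holds with high probability for independent $\mathcal N(0,\alpha^2/w)$ entries if $w\ge Cd^3\alpha^4/\lambda^2$.

The parameter $\beta$ fixes a time horizon: we let $t_1$ be the time at which $\gamma_t=\beta\|X_\star\|_F$.

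### 4.2 Global Description of the Trajectory

Define $\bar X_t=\sum_i\bar x_i(t)\,u_iv_i^\top$, where $\bar x_i(t)$ is the unique solution of
$$x+(\rho-1)\,\varepsilon_t\operatorname{arsinh}(x/\varepsilon_t)=\sigma_i .\tag{6}$$

**Theorem 1 (Training and Test Curves).** *Under Assumption 1, for all $t\le t_1$,*
$$\|\mathcal A(X_t)-y\|\le\Big(3e^{-(\gamma_0-\gamma_t)/(4\lambda)}+\frac{8\lambda}{\gamma_t}\Big)\|X_\star\|_F\tag{7}$$
*and*
$$\|X_t-\bar X_t\|_F\le C\Big(\delta\ell^2+\frac{\ell}{\sqrt\rho}\Big)\|\bar X_t-X_\star\|_F .\tag{8}$$

By (7), the relative training residual falls to $O(\delta\beta^3)$ within time $O(\ell/\gamma_0)$, independently of $\lambda$. By (8), when $\rho\gg\ell^2$, the test error equals $\|\bar X_t-X_\star\|_F$ up to a factor close to one. This curve evolves on the much longer time scale $1/\lambda$.

### 4.3 Fast Local Linear Rate

Write $\mu=m/d$ and $\kappa=\|X_\star\|_F/\sigma_r$.

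**Theorem 2 (Stability and Final Rate).** *Under Assumption 1, $\|X_t-X_\star\|_*\le C\ell^2\mu\beta\|X_\star\|_F$ for all $t\ge t_1$. If moreover $\beta\le\delta^2/(\kappa\mu^2)$, then for all $t\ge t_1$,*
$$\|X_t-X_\star\|_*\le C\ell^2\mu\beta\,\|X_\star\|_F\;e^{-2\lambda(1-C\delta)(t-t_1)}+C\lambda r .$$

Since $\lambda$ may be arbitrarily small, the required sample size does not depend on the final accuracy. It depends on $\kappa$ only through $\ell$.

### 4.4 The Grokking Time

**Corollary 1 (Soft-Thresholding Law).** *Under Assumption 1, with $\theta_t$ as in (2),*
$$\sup_{t\ge0}\Big\|X_t-\sum_i(\sigma_i-\theta_t)_+u_iv_i^\top\Big\|_F\le C\Big(\delta\ell^2+\frac\ell{\sqrt\rho}+\ell^2\mu\beta+\frac{\log\log\rho}{\log\rho}\Big)\|X_\star\|_F .$$

For Gaussian measurements and $d\to\infty$, choose $\delta=c\log^{-4}d$ and $\beta=\delta/\mu$, so that $\ell\le2\log d$. Then (2) holds with probability tending to one for the initializations above, provided that
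$$Crd\log^8d\le m=o\Big(\frac{d^2}{\log^2d}\Big),\qquad \alpha^2\ge C\,\frac{m\log^4d}{d^2}\,\|X_\star\|_F,\qquad \lambda\le\frac{c\,(d/m)^4}{\log^{20}d}\,\|X_\star\|_F .$$

In this law, the $i$-th component starts to be learned at time
$$T_i=\frac1{2\lambda}\log\frac{\alpha^2\rho\log\rho}{\sigma_i}.$$
If all nonzero singular values are equal, the relative test error at time $T_1+z/(2\lambda)$ converges to $\min(1,e^{-z})$. The term $\lambda^{-1}\log\alpha$ in $T_i$ is the transition time of Lyu et al. (2024). The remaining terms show how the delay grows as the data become scarcer.

## 5 Conclusion

We determined the time and shape of grokking in overparameterized matrix sensing, at a sample size that is optimal up to logarithmic factors. The harmonic-mean structure enters twice. Globally it yields the damped equation (5), and locally it makes the critical error term of fourth order.

Our results concern gradient flow, noiseless data and nearly isotropic initialization. Matrix completion is not covered, because entrywise sampling is not a restricted isometry. We have not optimized the logarithmic factors or the admissible range of $\lambda$.

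## Appendix A Proofs of Main Results

### A.1 Proof of Proposition 2 (Defect Equation)

The derivative of the matrix exponential at $S$ is the multiplier with symbol $(e^{s_i}-e^{s_j})/(s_i-s_j)$. Hence (3) gives $\dot S=\mathcal KM$. By (4), $\frac d{d\tau}\sinh S=\mathcal TM/\varepsilon$. The operator $\mathcal T/\varepsilon$ has symbol $(\cosh s_i+\cosh s_j)/2$, so
$$\mathcal T/\varepsilon=I+\rho(\mathcal C^{-1}-I).\tag{9}$$
It follows that
$$\tfrac d{d\tau}\varphi(S)=\big[(1-\tfrac1\rho)(\mathcal K-I)+\mathcal C^{-1}\big]M=(I+\mathcal B)(Y+E).$$
The symbol of $\mathcal B$ is nonnegative and vanishes when $s_i=s_j$. Thus $\mathcal B\succeq0$ and $\mathcal B\varphi(S)=0$, which gives $\mathcal BY=-\mathcal B\Gamma$. Subtracting $\dot Y=Y$ proves (5). ∎

### A.2 Preliminaries and General Proof Strategy

By rescaling, we may assume $\|X_\star\|_F=1$. Taking $C_0$ large makes $\delta$ as small as needed. Regularity makes $\mathcal A$ injective on the matrices supported on $r$ fixed rows, so $m\ge rd$. We apply Proposition 1 with $\xi=\lambda/(d\alpha^2)$, and note that
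$$r\le\mu,\qquad\rho\le d/r,\qquad\xi\le\lambda/(r\gamma_0)\le1/2 .$$
Let $\tau_0$ and $\tau_1$ be the slow times at which $\gamma=1/\delta$ and $\gamma=\beta$. Then $\tau_1-\tau_0\le\ell$.

We use $\mathcal H=\rho\Pi$ and the unitarily invariant norms
$$\|A\|_{(r)}=\Big(\sum_{i\le r}\sigma_i(A)^2\Big)^{1/2},\qquad\|A\|_{[r]}=\|A\|_F+\frac{\|A\|_*}{\sqrt r}.$$
On matrices of rank $O(r)$, both are equivalent to the Frobenius norm. The next lemma is proved in Appendix B.2.

**Lemma 1.** *For all matrices $A,B$ and all $u\in\mathbb R^m$:*

1. $|\langle A,B\rangle|\le\|A\|_{(r)}\|B\|_{[r]}$.
2. $\|\mathcal A^*u\|_{(r)}\le2\|u\|$ *and* $\frac\rho2\|u\|^2\le\|\mathcal A^*u\|_F^2\le2\rho\|u\|^2$.
3. $\|(\mathcal H-I)B\|_{(r)}\le\delta\|B\|_{[r]}$ *and* $\|(\mathcal H-I)B\|_F\le3\sqrt\rho\,\|B\|_{[r]}$.

We also use Mirsky's inequality: in every unitarily invariant norm, the diagonal matrix with entries $\sigma_i(A)-\sigma_i(B)$ has norm at most that of $A-B$ (Bhatia, 1997).

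Put
$$\bar S=\varphi^{-1}(Y),\qquad a=\max(1,\|\bar S\|_F),\qquad q=1+1/\gamma .$$
Both $a$ and $q$ are nondecreasing in $\tau$. Equation (6) says that
$$\bar X=\varepsilon\sinh\bar S,\qquad X_\star-\bar X=(\rho-1)\,\varepsilon\bar S.\tag{10}$$
For $s\ge0$ we have $\varphi(s)\ge\max(s,\rho^{-1}\sinh s)$, and $\varphi(s)\le2s$ if $s\le1$. On $[0,\tau_1]$, therefore,
$$a\lesssim\min(q,\ell\sqrt r),\qquad \|\bar S\|_F\gtrsim\min(1,1/\gamma).\tag{11}$$

The proof of Theorem 1 shows by continuity that the condition
$$\|\Gamma\|_{(r)}\le\min(\sqrt r,a),\qquad\|\Gamma\|_F\le K\ell^2\sqrt{\rho r}\tag{B}$$
holds on $[0,\tau_1]$. The absolute constant $K\ge1$ is fixed in Appendix A.5, and $C_0$ is chosen after $K$. Implicit constants depend on neither.

Condition (B) has the following consequences for $\tau\le\tau_1$.

- **(B1)** At most $3r$ eigenvalues of $S$ lie outside $[-1,1]$. Indeed, $Y$ has rank $2r$, so $\sigma_{3r}(\varphi(S))\le\sigma_r(\Gamma)\le1$.
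- **(B2)** $\varepsilon e^{\|S\|}\lesssim\gamma q$ and $\|S\|\le\ell$, because $\sinh\|S\|\le\rho(\|Y\|+a)\lesssim\rho q$.
- **(B3)** $\|S\|_{(r)}\le2a$ and $\|S\|_F\lesssim K\ell^2\sqrt{\rho r}$, by Mirsky's inequality and because $\varphi^{-1}$ is 1-Lipschitz.
- **(B4)** $\|FF^\top-\varepsilon e^{S}\|_*\lesssim\lambda$, and hence $\|X-X^\circ\|_*\lesssim\lambda$. Indeed, by (3), (B1) and (B2), the first norm is at most $\xi\varepsilon\operatorname{tr}e^S\lesssim\xi(d\varepsilon+r\gamma q)\lesssim\lambda$.

### A.3 Bounds on the Multipliers

Let $P$ be the spectral projection of $S$ onto $[-1,1]$. For symmetric $A$, write $A_{\rm b}=PAP$ for its bulk part and $A_{\rm s}=A-A_{\rm b}$ for the rest. These two orthogonal projections commute with all multipliers. Under (B1), $A_{\rm s}$ has rank at most $6r$, so
$$\|A_{\rm s}\|_{[r]}\lesssim\|A\|_{(r)}.\tag{12}$$

**Lemma 2 (Multiplier Bounds).**

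1. *In every unitarily invariant norm, $\mathcal C$ is a contraction, and the maps $A\mapsto(\mathcal K-I)A_{\rm b}$ and $A\mapsto\mathcal BA_{\rm b}$ have norm at most $1/3$.*
2. *Under (B), $\mathcal B\preceq\ell I$. Moreover, $\|\mathcal BA\|_{[r]}\lesssim\|\mathcal BA\|_F$ whenever $\operatorname{rank}A\le8r$.*

**Proof.** Entrywise multiplication by a positive semidefinite matrix has norm at most its largest diagonal entry, in every unitarily invariant norm (Ando et al., 1987). The symbol of $\mathcal C$ is a positive semidefinite Cauchy matrix with diagonal $1/\varphi'(s_i)\le1$. So $\mathcal C$ is a contraction.

Next,
$$\frac x2\coth\frac x2-1=x^2\chi(x),\qquad\chi(x)=\sum_{n\ge1}\frac2{x^2+4\pi^2n^2}.$$
Each summand is the Fourier transform of a positive function, so $\chi$ is positive definite. Also $\chi(0)=1/12$. The multiplier $\mathcal X$ with symbol $\chi(s_i-s_j)$ therefore has norm at most $1/12$. We have
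$$(\mathcal K-I)A_{\rm b}=\mathcal XA',\qquad A'=S^2A_{\rm b}-2SA_{\rm b}S+A_{\rm b}S^2 .$$
Since $\|SP\|\le1$, the norm of $A'$ is at most four times that of $A$. This proves the first claim.

The bound $\mathcal B\preceq\ell I$ follows from (B2) and $\frac x2\coth\frac x2\le1+|x|/2$.

Finally, let $\operatorname{rank}A\le8r$. By (12), it suffices to treat $(\mathcal BA)_{\rm b}=(1-1/\rho)\,\mathcal C\mathcal XA'$. As $A'$ has rank at most $24r$,
$$\|(\mathcal BA)_{\rm b}\|_{[r]}\le\|A'\|_{[r]}\lesssim\|A'\|_F.$$
On $[-1,1]^2$, the symbol of $(1-1/\rho)\,\mathcal C\mathcal X$ is bounded below by a positive absolute constant. Hence $\|A'\|_F\lesssim\|\mathcal BA\|_F$. ∎

### A.4 The Least-Squares Constraint

Let $\mathcal T_F(A)=\frac12(UU^\top A+AVV^\top)$ and $\Theta=\mathcal A\mathcal T_F\mathcal A^*$. The diagonal blocks of (3) give
$$(1-\xi)\mathcal T\preceq\mathcal T_F\preceq(1+\xi)\mathcal T,\qquad\text{and so}\qquad\Theta\succeq\tfrac\gamma4I .\tag{13}$$
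Gradient flow reads $\dot F=\frac12(\widehat M-I)F$. Thus $\dot X=\mathcal T_FM-X$ and
$$\lambda(\dot p+p)=y-\Theta p=:z.\tag{14}$$
We use the following form of Grönwall's inequality. If $\dot f\le-\frac\gamma{4\lambda}(f-h)$ with $h\ge0$ nondecreasing, then for $\tau'\le\tau$,
$$f(\tau)\le f(\tau')\,e^{-(\gamma(\tau')-\gamma(\tau))/(4\lambda)}+h(\tau).\tag{15}$$

**Lemma 3 (Fitting and the Kernel Phase).** *Inequality (7) holds at all times, and $\|p\|\le20/\gamma$ whenever $\gamma\le\gamma_0/2$. Whenever $\gamma\ge40$,*
$$\|S\|\le1,\qquad \|\Gamma\|_{(r)}\lesssim1/\gamma,\qquad\|\Gamma\|_F\lesssim\sqrt\rho/\gamma,\qquad\|X^\circ-\bar X\|_F\lesssim\rho^{-1/2}.$$

**Proof.** Regularity gives $\|y\|\le2$. Since $\|X_0\|\le\lambda/d$, we have $\|\mathcal A(X_0)\|\le2\lambda$, so $\lambda\|p(0)\|\le3$. Applying (15) to $f=\|p\|$, with (13) and (14), yields
$$\|p\|\le\frac3\lambda\,e^{-(\gamma_0-\gamma)/(4\lambda)}+\frac8\gamma .$$
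This is (7). The second claim follows from $e^{-x}\le1/x$.

Integrating with $d\tau=-d\gamma/\gamma$ gives $\int_0^\tau\|p\|\le20/\gamma$. By Proposition 1 and Lemma 1, $\|S\|\le40/\gamma$. While $\gamma\ge40$ we thus have $P=I$, and $\mathcal K$ has norm at most $4/3$ by Lemma 2. Integrating $\dot S=\mathcal KM$ gives
$$\|S\|_{(r)}\lesssim1/\gamma,\qquad\|S\|_F\lesssim\sqrt\rho/\gamma.$$
The bounds on $\Gamma$ follow, as do $\|X^\circ\|_F\lesssim\varepsilon\|S\|_F\lesssim\rho^{-1/2}$ and $\|\bar X\|_F\lesssim\varepsilon\|Y\|_F\lesssim1/\rho$. ∎

In particular, (B) holds with strict inequalities on $[0,\tau_0]$.

**Lemma 4 (Approximate Feasibility of the IRLS Iterate).** *Let $\tau\in[\tau_0,\tau_1]$, and assume (B) on $[0,\tau]$. Then $\Xi=\gamma^{-1}\mathcal H(X_\star-\mathcal TM)$ satisfies $\|\Xi\|_{(r)}\lesssim\delta$ and $\|\Xi\|_F\lesssim\delta\sqrt\rho$ at time $\tau$.*

**Proof.** For $A=\mathcal A^*u$, Lemma 1, (12) and (B2) give
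$$\langle A,\mathcal TA\rangle\lesssim\varepsilon\|A_{\rm b}\|_F^2+\varepsilon e^{\|S\|}\|A_{\rm s}\|_F^2\lesssim\gamma q\|u\|^2 .$$
Hence $\mathcal A\mathcal T\mathcal A^*$ and $\Theta$ have norm $O(\gamma q)$.

Differentiating $\langle u,\Theta u\rangle=\frac12\|\widehat AF\|_F^2$ gives
$$\langle u,\dot\Theta u\rangle=\tfrac12\langle\widehat AF,\widehat A\widehat MF\rangle-\langle u,\Theta u\rangle.$$
Since $\|A\|\le2\|u\|$ and $\frac12\|\widehat MF\|_F^2=\langle p,\Theta p\rangle$, we obtain $\|\dot\Theta\|\le(1+2\|p\|)\|\Theta\|$.

On $[\tau-\log2,\tau]$ we have $\gamma\le2/\delta\le\gamma_0/2$, so $\|p\|\le20/\gamma$ there. By (14), on this interval,
$$\dot z=-\lambda^{-1}\Theta z+(\Theta-\dot\Theta)p,\qquad\|(\Theta-\dot\Theta)p\|\lesssim q^2,\qquad\|z\|\lesssim q.$$
Apply (15) to $f=\|z\|$ with $\tau'=\tau-\log2$ and $h=C\lambda q^2/\gamma$. This gives $\|z(\tau)\|\lesssim\lambda q^2/\gamma$. By (13) and $\xi\le\lambda/\gamma$,
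$$\|y-\mathcal A(\mathcal TM)\|\le\|z\|+\xi\|\mathcal A\mathcal T\mathcal A^*\|\,\|p\|\lesssim\lambda q^2/\gamma .$$
Since $\mathcal H=\rho\mathcal A^*(\mathcal A\mathcal A^*)^{-1}\mathcal A$, we can write $\Xi=\mathcal A^*u$ with
$$\|u\|\lesssim\lambda q^2/\gamma^2\lesssim\lambda/\beta^4\le\delta.$$
Lemma 1 finishes the proof. ∎

**Lemma 5 (Size of the Forcing Term).** *Under the assumptions of Lemma 4, $\|E\|_{(r)}\lesssim\delta a$ and $\|E\|_F\lesssim\sqrt\rho\,a$.*

**Proof.** Let $N=M-E=Y-(\mathcal C^{-1}-I)M$. By (9) and $\Pi M=M$, we have $\Xi=\mathcal HN-M$. Together with $M=\mathcal C(Y+E)$, this gives
$$E=(\mathcal H-I)N-\Xi,\qquad N=\mathcal CY-(I-\mathcal C)E.\tag{16}$$
We bound the two terms of $N$ in the norm $\|\cdot\|_{[r]}$.

*Step 1: The term $\mathcal CY$.* Write $Y=\varphi(S)-\Gamma$. We have $\mathcal C\varphi(S)=(\varphi/\varphi')(S)$, and $|\varphi(s)/\varphi'(s)|\le|s|$ because $\varphi$ is odd and convex on $[0,\infty)$. By (12), Lemma 2 and (B3),
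$$\|(\mathcal CY)_{\rm s}\|_{[r]}\lesssim\|\mathcal CY\|_{(r)}\le\|S\|_{(r)}+\|\Gamma\|_{(r)}\le3a .$$
Since $Y_{\rm b}$ has rank at most $2r$,
$$\|\mathcal CY_{\rm b}\|_{[r]}\le\|Y_{\rm b}\|_{[r]}\lesssim\|Y_{\rm b}\|_{(r)}\le2\|S\|_{(r)}+\|\Gamma\|_{(r)}\le5a .$$

*Step 2: The term $(I-\mathcal C)E$.* Its non-bulk part has norm $O(\|E\|_{(r)})$ by (12) and Lemma 2. Its bulk part equals $\frac12\mathcal C(DE_{\rm b}+E_{\rm b}D)$, where $D=P(\cosh S-I)/\rho$. Here $0\preceq D\preceq I$ and, by (B3),
$$\operatorname{tr}D\le\|S\|_F^2/\rho\lesssim K^2\ell^4r.$$
For $k=1,2$, Horn's inequality gives $\sum_i\sigma_i(DE_{\rm b})^k\le\sum_i\sigma_i(D)^k\sigma_i(E)^k$. Use $\sigma_i(D)\le1$ for $i\le r$, and $\sigma_i(E)\le\|E\|_{(r)}/\sqrt r$ for $i>r$. This yields
$$\|DE_{\rm b}\|_{[r]}\le2\Big(1+\frac{\operatorname{tr}D}r\Big)\|E\|_{(r)}\lesssim K^2\ell^4\|E\|_{(r)}.$$

*Step 3: Conclusion.* By (16) and Lemmas 1 and 4, $\|E\|_{(r)}\lesssim\delta(\|N\|_{[r]}+1)$. Steps 1 and 2 now give
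$$\|N\|_{[r]}\lesssim a+K^2\ell^4\delta\,(\|N\|_{[r]}+1).$$
If $C_0$ is large in terms of $K$, this implies $\|N\|_{[r]}\lesssim a$. Both claims follow from (16) and Lemmas 1 and 4. ∎

### A.5 Proof of Theorem 1 (Training and Test Curves)

Inequality (7) is part of Lemma 3. It remains to prove (8).

*Step 1: Bounding the defect.* Assume (B) on $[0,\tau]$, where $\tau\in[\tau_0,\tau_1]$. The forcing $E$ is small in $\|\cdot\|_{(r)}$, whereas the damping in (5) controls the Frobenius norm. We therefore split $\Gamma=\Gamma_1+\Gamma_2$ with
$$\Gamma_1(\tau)=\Gamma(\tau_0)+\int_{\tau_0}^\tau(E+\mathcal BE_{\rm b}).$$
Lemmas 2, 3 and 5, together with $\tau-\tau_0\le\ell$ and the monotonicity of $a$, give
$$\|\Gamma_1\|_{(r)}\lesssim\delta\ell a,\qquad\|\Gamma_1\|_F\lesssim\ell\sqrt\rho\,a .$$

Put $H=\Gamma-E_{\rm s}$. By (5), $\dot\Gamma_2=-\mathcal BH$ almost everywhere, and $\Gamma_2(\tau_0)=0$. By Proposition 2, $\mathcal BH=-\mathcal B(Y+E_{\rm s})$, and $Y+E_{\rm s}$ has rank at most $8r$. Lemma 2 thus gives
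$$\|\mathcal BH\|_{[r]}\lesssim\|\mathcal BH\|_F,\qquad\langle H,\mathcal BH\rangle\ge\ell^{-1}\|\mathcal BH\|_F^2.$$
Since $\Gamma_2=H+E_{\rm s}-\Gamma_1$, Lemma 1 yields
$$\begin{aligned}\tfrac12\tfrac d{d\tau}\|\Gamma_2\|_F^2&=-\langle H,\mathcal BH\rangle+\langle\Gamma_1-E_{\rm s},\mathcal BH\rangle\\&\le-\ell^{-1}\|\mathcal BH\|_F^2+C\delta\ell a\,\|\mathcal BH\|_F\ \lesssim\ \delta^2\ell^3a^2 .\end{aligned}$$
Hence $\|\Gamma_2\|_F\lesssim\delta\ell^2a$, and
$$\|\Gamma\|_{(r)}\lesssim\delta\ell^2a,\qquad\|\Gamma\|_F\lesssim\ell\sqrt\rho\,a.\tag{17}$$

Recall that $a\lesssim\ell\sqrt r$. Choosing first $K$ and then $C_0$ large, we see that (17) implies (B) with both right-hand sides halved. By continuity, (B) holds on $[0,\tau_1]$, and (17) holds on $[\tau_0,\tau_1]$.

*Step 2: From the defect to the iterate.* Let $\psi=\sinh\circ\,\varphi^{-1}$, so that
$$X^\circ-\bar X=\varepsilon\,[\psi(Y+\Gamma)-\psi(Y)],\qquad 0\le\psi'(\varphi(s))\le\min(\cosh s,\rho).$$
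Let $(e_i)$ and $(\bar e_j)$ be eigenbases of $S$ and $\bar S$, with eigenvalues $s_i$ and $\bar s_j$. Then $e_i^\top[\psi(Y+\Gamma)-\psi(Y)]\bar e_j$ equals $e_i^\top\Gamma\bar e_j$ times the divided difference of $\psi$ at $\varphi(s_i)$ and $\varphi(\bar s_j)$.

This divided difference is at most $2$ if $|s_i|,|\bar s_j|\le1$. The other entries lie in $O(r)$ rows and columns, and there it is at most $\rho$. By (17), on $[\tau_0,\tau_1]$,
$$\|X^\circ-\bar X\|_F\lesssim\varepsilon\|\Gamma\|_F+\gamma\|\Gamma\|_{(r)}\lesssim\big(\ell\rho^{-1/2}+\delta\ell^2\big)\gamma a.\tag{18}$$

If $\gamma\le40$, then (10) and (11) give $\gamma a\lesssim\|\bar X-X_\star\|_F$, so (8) holds with $X^\circ$ in place of $X$. If $\gamma\ge40$, then $\|\bar X-X_\star\|_F\gtrsim1$, and Lemma 3 gives the same conclusion. Finally, by (B4), (10) and (11),
$$\|X-X^\circ\|_F\lesssim\lambda\le\delta\beta\lesssim\delta\,\|\bar X-X_\star\|_F .$$
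This proves (8). ∎

### A.6 Proof of Theorem 2 (Stability and Final Rate)

We return to $d\times d$ matrices. The next lemma adapts the local estimate of Kümmerle et al. (2026).

**Lemma 6 (Local Bound for Harmonic-Mean Weights).** *Let $h=\|X^\circ-X_\star\|_{(r)}\le\sigma_r/4$. For every $G=\mathcal A^*u$,*
$$2\langle G,X_\star\rangle-\langle G,\mathcal TG\rangle\le\|X_\star\|_*+3\sqrt r\,h+\frac{64h^4}{\sigma_r^2\gamma}.$$

**Proof.** Work in the singular bases of $X^\circ$. Let $x_i$ be its singular values and $\Sigma=\operatorname{diag}(x_1,\dots,x_r)$. Then
$$X_\star=\begin{pmatrix}\Sigma+A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad\|A_{11}\|_F,\ \|A_{12}\|_F,\ \|A_{21}\|_F\le h .$$
Weyl's inequality gives $x_r\ge\frac34\sigma_r$ and $\sigma_{\min}(\Sigma+A_{11})\ge\frac12\sigma_r$. Since $X_\star$ has rank $r$, we have $A_{22}=A_{21}(\Sigma+A_{11})^{-1}A_{12}$. So $A_{22}$ has rank at most $r$, and $\|A_{22}\|_F\le2h^2/\sigma_r$.

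The operator $\mathcal T$ multiplies the $(i,j)$ entry by a number $t_{ij}\ge\max\big(\frac{x_i+x_j}2,\varepsilon\big)$. In the first $r$ rows and columns, use $2gx-tg^2\le x^2/t$. These entries contribute at most
$$\operatorname{tr}\Sigma+2\operatorname{tr}A_{11}+\frac{5h^2}{x_r}\le\|X_\star\|_*+3\sqrt r\,h,$$
because $\operatorname{tr}(\Sigma+A_{11})\le\|X_\star\|_*$ and $\operatorname{tr}A_{11}\le\sqrt r\,h$.

For the last block, Lemma 1 and $\rho\ge32$ give
$$\|G_{22}\|_F^2\ge\|G\|_F^2-2\|G\|_{(r)}^2\ge\tfrac\rho4\|u\|^2.$$
This block contributes at most $4\|u\|\|A_{22}\|_F-\frac\gamma4\|u\|^2\le16\|A_{22}\|_F^2/\gamma$. ∎

Both off-diagonal blocks receive weight $O(1/\sigma_r)$ because the weights are two-sided. This is why the term with the vanishing denominator $\gamma$ is of fourth order in $h$.

**Proof of Theorem 2.** Let $\Delta=X-X_\star$ and $\nu=\|\mathcal A\Delta\|$. The function
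$$\mathcal G=\frac{\nu^2}{2\lambda}+\frac12\|F\|_F^2-\|X_\star\|_*+129\lambda r$$
differs from $\mathcal L/\lambda$ by a constant, so it is nonincreasing.

*Step 1: $\mathcal G$ controls the error.* Lemma 1 gives $\|\mathcal H\Delta\|_{(r)}\le4\nu$. Moreover, $\|\Delta\|_{[r]}\le\|\Delta\|_{(r)}+2\|\Delta\|_*/\sqrt r$. Part 3 of Lemma 1 then yields
$$\|\Delta\|_{(r)}\le8\nu+4\delta\|\Delta\|_*/\sqrt r.\tag{19}$$
By Mirsky's inequality,
$$\tfrac12\|F\|_F^2\ge\|X\|_*\ge\|X_\star\|_*+\|\Delta\|_*-2\sqrt r\,\|\Delta\|_{(r)}.$$
Combining this with (19) and $16\sqrt r\,\nu\le\nu^2/(2\lambda)+128\lambda r$ gives
$$\tfrac12\|\Delta\|_*+\lambda r\le\mathcal G.\tag{20}$$

*Step 2: The value at $\tau_1$.* Lemma 3 gives $\nu^2/\lambda=\lambda\|p\|^2\lesssim\beta$. By (10), (11) and (18), $\|X^\circ-X_\star\|_F\lesssim\ell^2\beta\sqrt r$. By (B1), at most $3r$ singular values of $X^\circ$ exceed $2\varepsilon$. Hence (B4) gives
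$$\tfrac12\|F\|_F^2\le\|X^\circ\|_*+d\varepsilon+C\lambda\le\|X_\star\|_*+\sqrt{3r}\,\|X^\circ-X_\star\|_F+3d\varepsilon+C\lambda .$$
Since $d\varepsilon=\mu\beta$ and $r\le\mu$, we obtain $\mathcal G(\tau_1)\le C_1\ell^2\mu\beta$. Monotonicity and (20) prove the first claim.

*Step 3: A differential inequality.* Assume now that $\beta\le\delta^2/(\kappa\mu^2)$, and let $\tau\ge\tau_1$. Then $\mathcal G\le C_1\ell^2\delta^2\sigma_r$, and in particular $\|F\|_F^2\lesssim\sqrt r$. By (3), $\|X-X^\circ\|_*\le2\xi\|F\|_F^2\lesssim\lambda$. By (19) and (20), the quantity $h$ of Lemma 6 satisfies
$$h\lesssim\mathcal G,\qquad \sqrt r\,h\lesssim\sqrt r\,\nu+\delta\mathcal G+\lambda r.\tag{21}$$
In particular, $h\le\sigma_r/4$.

Along the flow, $\dot{\mathcal G}=-\frac12\|(\widehat M-I)F\|_F^2$. Expanding the square and using $\langle M,\Delta\rangle=-\nu^2/\lambda$, we find
$$\dot{\mathcal G}=-\tfrac12\|F\|_F^2-\frac{2\nu^2}\lambda+\big[2\langle M,X_\star\rangle-\langle M,\mathcal T_FM\rangle\big].$$
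By (13) and Lemma 6 with $G=(1-\xi)M$, the bracket is at most $(1-\xi)^{-1}$ times the bound of that lemma. Insert (21) and use $C\sqrt r\,\nu\le\nu^2/\lambda+C^2\lambda r$. This gives
$$\dot{\mathcal G}\le-\Big(1-C_2\delta-C_2\frac{\kappa^2\mathcal G^3}\gamma\Big)\mathcal G+C_2\lambda r.\tag{22}$$

*Step 4: Conclusion.* Let $\eta=(C_2+1)\delta\le\frac12$ and $b(\tau)=C_1\ell^2\mu\beta\,e^{-(1-\eta)(\tau-\tau_1)}$. The ratio $b^3/\gamma$ is decreasing. As long as $\mathcal G\le3b$, therefore,
$$C_2\kappa^2\mathcal G^3/\gamma\le27C_2C_1^3\,\kappa^2\ell^6\mu^3\beta^2\le27C_2C_1^3\,\ell^6\delta^4\le\delta,$$
and (22) gives $\mathcal G\le b+2C_2\lambda r$. By continuity, this bound persists as long as $b\ge2C_2\lambda r$. From then on, monotonicity gives $\mathcal G\le4C_2\lambda r$. Together with (20), this proves the second claim. ∎

### A.7 Proof of Corollary 1 (Soft-Thresholding Law)

Fix $i$, and put $u=\sigma_i/\gamma$, $s=\varphi^{-1}(u)$ and $v=\min(u,\log\rho)$. Then
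$$\sigma_i-\bar x_i=(1-1/\rho)\gamma s,\qquad\sigma_i-(\sigma_i-\theta_t)_+=\gamma v.$$
On $[0,\log\rho]$ we have $\varphi(x)\le x\big(1+\frac1{2\log\rho}\big)$, so $s\ge v\big(1-\frac1{2\log\rho}\big)$. If $u\le\log\rho$, then $s\le u=v$. Otherwise,
$$s\le\operatorname{arsinh}(\rho u)\le v+\log(3u)\le v+u\,\frac{\log(3\log\rho)}{\log\rho}.$$
Thus $|\bar x_i-(\sigma_i-\theta_t)_+|\lesssim\sigma_i\log\log\rho/\log\rho$.

For $t\le t_1$, the claim follows from (8), since $\|\bar X_t-X_\star\|_F\le1$. For $t\ge t_1$, Theorem 2 gives $\|X_t-X_\star\|_F\lesssim\ell^2\mu\beta$, and the thresholded matrix is within $\sqrt r\,\theta_t\le\ell\mu\beta$ of $X_\star$. ∎

## Appendix B Complementary Proofs

### B.1 Proof of Proposition 1 (IRLS Form of the Flow)

The flow exists for all times because $\mathcal L$ is coercive. Let $\dot\Phi=\frac12\widehat M\Phi$ with $\Phi(0)=I$. Since $\dot F=\frac12(\widehat M-I)F$, we have $F=e^{-\tau/2}\Phi F_0$.

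The matrix $J=\operatorname{diag}(I,-I)$ anticommutes with $\widehat M$, so $\Phi^\top J\Phi=J$ at all times. Consequently, $J\Phi\Phi^\top J=(\Phi\Phi^\top)^{-1}$. Thus $\log(\Phi\Phi^\top)$ anticommutes with $J$ and equals $\widehat S$ for some $S$. This gives (3). The bound on $\|S\|$ follows from $\|\Phi\|^2\le\exp\int_0^\tau\|M\|$.

The off-diagonal part of $\varepsilon e^{\widehat S}$ is the dilation of $X^\circ$. Its diagonal blocks are the two square roots in Definition 1, evaluated at $X^\circ$. The off-diagonal block of the differential equation in (3) therefore gives (4). Finally, $\mathcal T^{-1}(\mathcal TM)=M$ lies in the range of $\mathcal A^*$, which is the optimality condition of the weighted least-squares problem. ∎

### B.2 Proof of Lemma 1 and Regularity of Gaussian Measurements

Split the singular value decomposition of $B$ into consecutive blocks $B_0,B_1,\dots$ of $r$ terms. Then $\|B_j\|_F\le\|B_{j-1}\|_*/\sqrt r$ for $j\ge1$, so $\sum_j\|B_j\|_F\le\|B\|_{[r]}$. Since $\|A\|_{(r)}$ is the maximum of $\langle A,Z\rangle$ over matrices $Z$ with rank at most $r$ and $\|Z\|_F=1$, part 1 follows.

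For such $Z$ we have $\|\mathcal AZ\|^2\le2\rho\|\Pi Z\|_F^2\le4$. Together with the eigenvalue bounds on $\mathcal A\mathcal A^*$, this gives part 2.

For two such matrices, polarization gives $|\langle Z,(\mathcal H-I)Z'\rangle|\le\delta$. Also $\|\mathcal HZ\|_F\le\sqrt{2\rho}$. Summing over the blocks proves part 3. ∎

For Gaussian $\mathcal A$, the singular values lie in $[\sqrt\rho-2,\sqrt\rho+2]$ with probability at least $1-2e^{-m/2}$. This gives the eigenvalue condition when $\rho\ge100$. The range of $\mathcal A^*$ is uniformly distributed. For fixed $Z$ with $\|Z\|_F=1$, the quantity $\rho\|\Pi Z\|_F^2$ therefore deviates from one by more than $x\le1$ with probability at most $2e^{-cx^2m}$. The unit matrices of rank at most $2r$ have a $1/8$-net of size $e^{O(rd)}$ (Candès and Plan, 2011, Lemma 3.1). The supremum of $|\langle Z,(\mathcal H-I)Z'\rangle|$ over such matrices is at most twice its maximum over the net. Polarization and a union bound complete the argument.
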